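# Stochastic Normalized Multi-Scale Momentum for Large-Batch Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic normalized gradient descent with momentum (SNGM) finds an $\epsilon$-stationary point of an $(L,\lambda)$-smooth function $F$ with $\mathcal C=O((L+\lambda\epsilon)\epsilon^{-4})$ gradient computations, in batches of size $\Theta(\sqrt{\mathcal C})$. This bound is optimal in terms of $L$ and $\lambda$. We show that its leading term is caused by negative curvature alone. Let $\ell\in[0,L]$ be such that no Hessian eigenvalue lies below $-(\ell+\lambda\|\nabla F\|)$. We propose stochastic normalized multi-scale momentum (SNMM). For small $\epsilon$, it needs $O((\ell+\lambda\epsilon)\epsilon^{-4})$ gradient computations and $O(\sqrt{(L+\lambda\epsilon)(\ell+\lambda\epsilon)}\,\epsilon^{-2})$ iterations, again with batch size $\Theta(\sqrt{\mathcal C})$. The choice $\ell=L$ is always valid and recovers the known result. When $\ell=0$, the computation complexity falls from $\epsilon^{-4}$ to $\epsilon^{-3}$ and the number of iterations from $\epsilon^{-2}$ to $\epsilon^{-3/2}$, with no smoothness assumption on the individual losses. The analysis covers every batch size and heavy-tailed noise, and we prove a matching lower bound for zero-respecting algorithms.

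**Keywords:** non-convex problems, large-batch training, relaxed smoothness, negative curvature, momentum

## 1 Introduction

Training a model on $n$ samples usually means solving

$$\min_{w\in\mathbb R^d}F(w)=\frac1n\sum_{i=1}^n f_i(w),\tag{1}$$

where $f_i$ is the loss of sample $i$. A stochastic method with batch size $B$ evaluates $B$ gradients in parallel in each iteration. It has two costs: the number of iterations, which counts synchronizations, and the total number $\mathcal C$ of gradient computations. Large-batch training aims to reduce the first without increasing the second.

Zhao, Shi, Xie and Li [1] analyzed SNGM under noise variance $\sigma^2$ and the relaxed smoothness of [2], which bounds the Hessian norm by $L+\lambda\|\nabla F\|$. Let $\Delta$ be the initial optimality gap. Their theorem gives an $\epsilon$-stationary point with

$$O\Big(\frac{\Delta(L+\lambda\epsilon)}{\epsilon^2}\Big)\text{ iterations},\qquad \mathcal C=O\Big(\frac{\Delta(L+\lambda\epsilon)\sigma^2}{\epsilon^4}\Big).\tag{2}$$

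Normalizing the momentum instead of the gradient also allows small batches [3], and normalized methods tolerate heavy-tailed noise [4, 5]. The computation complexity in (2) cannot be reduced as a function of the parameters it contains. This was proved by Arjevani et al. [6] for $\lambda=0$, and recently by Liang and Luo [7] for general $\lambda$, together with the heavy-tailed analogue.

The bound (2) charges equally for positive and negative curvature. Better results are known for smooth functions whose negative curvature is bounded everywhere by a small constant, that is, for weakly convex functions [8–11]. Under relaxed smoothness there may be no such constant. In a narrow curved valley, for example, the negative curvature on the walls grows in proportion to the gradient, even if there is none on the floor. To our knowledge, (2) remains the best general guarantee for such functions.

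We first examine how curvature and momentum enter the bound for SNGM. We then introduce SNMM, whose bound separates $L$ from its negative counterpart $\ell\le L$. The contributions are as follows.

- The convergence bound of SNMM applies to every $(L,\lambda)$-smooth function. Up to absolute constants, each of its terms is at most the corresponding term for SNGM.
- In the computation complexity (2), $L$ is replaced by $\ell$. In the number of iterations, $L+\lambda\epsilon$ is replaced by $\sqrt{(L+\lambda\epsilon)(\ell+\lambda\epsilon)}$. Both gains hold simultaneously, with no logarithmic factor in the leading terms.
- For $\ell=0$, the gradient norm reached with $\mathcal C$ gradients and batch size $\Theta(\sqrt{\mathcal C})$ improves from $O(\mathcal C^{-1/4})$ to $O(\mathcal C^{-1/3})$.
- For small $\epsilon$ and every batch size, the number of iterations is optimal among zero-respecting algorithms.

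## 2 Preliminaries

Norms are Euclidean, $H_F$ is the Hessian of $F$, and $\Delta>0$ is an upper bound on $F(w_0)-\inf F$. An output $\hat w$ is called $\epsilon$-stationary if $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

**Assumption 1** (Bounded $p$-th moment). Samples are drawn independently. There are $\sigma>0$ and $p\in(1,2]$ such that, for all $w$,

$$\mathbb E\nabla f_i(w)=\nabla F(w),\qquad \mathbb E\|\nabla f_i(w)-\nabla F(w)\|^p\le\sigma^p .$$

The setting of [1] is $p=2$. The finite-sum structure is not used, so any gradient oracle with these properties is allowed.

**Definition 1** (Relaxed smoothness [2]). A twice differentiable $F$ is $(L,\lambda)$-smooth if $\|H_F(w)\|\le L+\lambda\|\nabla F(w)\|$ for all $w$.

**Definition 2** (Lower curvature constant). For $0\le\ell\le L$, a twice differentiable $F$ is $(L,\lambda;\ell)$-smooth if, for all $w$,

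$$-(\ell+\lambda\|\nabla F(w)\|)I\preceq H_F(w)\preceq(L+\lambda\|\nabla F(w)\|)I .$$

Every $(L,\lambda)$-smooth function is $(L,\lambda;L)$-smooth, so Definition 2 excludes no function.

**Example.** Let $F(w)=\Psi(c(w))$ with $0\preceq H_\Psi\preceq L_\Psi I$. Suppose that the model $c$ and its Jacobian $\mathcal J$ satisfy $s_0\|v\|\le\|\mathcal J^\top v\|\le s_1\|v\|$ and $\|\sum_iv_iH_{c_i}\|\le s_2\|v\|$ for all $v$, where $s_0>0$. Then

$$H_F=\mathcal J^\top H_\Psi\mathcal J+\sum_i(\partial_i\Psi)H_{c_i},$$

and the last sum has norm at most $(s_2/s_0)\|\nabla F\|$. Hence $F$ is $(L_\Psi s_1^2,\,s_2/s_0;\,0)$-smooth. In particular, the valley $\frac A2(w_2-\sin w_1)^2$ is $(2A,1;0)$-smooth, although its Hessian eigenvalues are unbounded below.

The two sides of Definition 2 give separate quadratic bounds.

**Lemma 1.** Let $F$ be $(L,\lambda;\ell)$-smooth and $\lambda\|x-w\|\le1/2$. Then

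$$-(\ell+\lambda\|\nabla F(w)\|)\|x-w\|^2\le F(x)-F(w)-\langle\nabla F(w),x-w\rangle\le(L+\lambda\|\nabla F(w)\|)\|x-w\|^2 .$$

Appendix A proves Lemma 1. The usual Gronwall argument would bring $L$ into the left side, so we use a continuation argument. Descent inequalities under one-sided, gradient-dependent Hessian conditions were obtained earlier in [12].

## 3 Relationship between Curvature and Momentum in SNGM

Write SNGM as

$$u_{t+1}=\beta u_t+\frac{g_t}{\|g_t\|},\qquad w_{t+1}=w_t-(1-\beta)\eta\,u_{t+1},$$

where $g_t$ is a mini-batch gradient. In this scaling, $\eta$ bounds the step length and $N=1/(1-\beta)$ is the memory of the momentum. Theorem 2 of [1] states that, for $p=2$ and $8(1+\beta)\lambda\eta N\le1$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(w_t)\|\le\frac{2\Delta}{\eta T}+8(1+\beta)L\eta N+\frac{4\sigma}{\sqrt B}.\tag{3}$$

A longer memory only makes (3) worse. We would like it to reduce the effects of noise and positive curvature, so that only $\ell$ multiplies the distance $\eta N$ traveled within the memory.

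A natural attempt is to average the lower bound of Lemma 1 over $N$ consecutive iterates. The slope of the resulting bound is the average gradient, which momentum can make small. Its error, however, is proportional to $\lambda$ times the average gradient *norm*. This can be much larger when the iterates oscillate across a valley.

We will therefore average in stages, over windows of length $1,2,4,\dots,N$, and recompute the curvature error after each stage. This requires small average gradients at all these time scales.

## 4 Stochastic Normalized Multi-Scale Momentum

SNMM keeps one momentum buffer for each time scale. Let $N=2^J$ and $\Pi(x)=x/\max\{1,\|x\|\}$. For $j=0,\dots,J$, set

$$\theta_j=\frac{2^j}N,\qquad\beta_j=1-2^{-j},\qquad\gamma_j=\frac{\theta_j^{1/5}}{32}.$$

---

**Algorithm 1** SNMM

Input: $w_0$, $\eta>0$, $N=2^J$, $B\ge1$, $T\ge2N$.

Set $a=16L\eta+\sigma N^{1/p}B^{1/p-1}$ and $u_{0,j}=0$ for all $j$.

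For $t=0,\dots,T-1$:

1. $v_t=\sum_{j=0}^J\gamma_j\Pi(\beta_ju_{t,j})$ and $y_t=w_t-\eta v_t$.
2. Let $g_t$ be the mean of $B$ fresh stochastic gradients at $y_t$.
3. $u_{t+1,j}=\beta_ju_{t,j}+g_t/a$ for all $j$.
4. $w_{t+1}=y_t-\eta\,\Pi(g_t/a)$.

Output $\hat w=y_{t+i}$, where $t\in\{0,\dots,T-N\}$ and $i\in\{0,\dots,N-1\}$ are independent and uniform.

---

### 4.1 Comparison with SNGM

Since $\sum_j\gamma_j\le1/4$, the steps of SNMM are bounded regardless of the gradients, as in SNGM:

$$\|w_{t+1}-w_t\|\le2\eta,\qquad\|y_{t+1}-y_t\|\le2\eta.\tag{4}$$

Unlike SNGM, the method normalizes after accumulating, as in [3], and leaves short vectors unchanged, as in clipping [2]. It also evaluates the gradient at a look-ahead point, as in Nesterov's method. An iteration uses one mini-batch and $O(d\log(2N))$ further operations.

### 4.2 Comparison with Aggregated Momentum

Combining buffers with different decay rates to damp oscillations is the idea of aggregated momentum [13]. What we add is the normalization, the weights $\gamma_j$ and the non-convex analysis. The weights are summable, which avoids a factor $\log N$, but they decay slowly enough to damp every scale. Our energy argument is related to that of [14]. The use of clipped momentum to control gradients averaged over a window appears in [15].

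## 5 Convergence Analysis

The analysis uses an auxiliary quantity. For $r>0$ and $s\in\mathbb R^d$, define

$$S_r(w,s)=\frac1r\max_{\|x-w\|\le r}\big\{F(w)+\langle s,x-w\rangle-F(x)\big\}\ge0,\qquad S_r(w)=S_r(w,0).$$

Thus $rS_r(w)$ is the largest decrease of $F$ available within distance $r$ of $w$. Clearly $S_r(w)\le S_r(w,s)+\|s\|$.

**Lemma 2.** Let $F$ be $(L,\lambda;\ell)$-smooth.

(a) If $\lambda r\le1/2$, then $\|\nabla F(w)\|\le2S_r(w)+2Lr$.

(b) If $0<r\le r'$ and $\lambda r'\le1/4$, then

$$S_{r'}(w,s)\le(1+6\lambda r')S_r(w,s)+6r'(\ell+\lambda\|s\|).$$

(c) If $\|w-w'\|\le e<r$ and $\bar s=(s+s')/2$, then

$$(r-e)\big[S_{r-e}(w,\bar s)+S_{r-e}(w',\bar s)\big]\le r\big[S_r(w,s)+S_r(w',s')\big]+\tfrac12\langle s'-s,w'-w\rangle .$$

Appendix B proves Lemma 2. Part (c) is a local form of the transportation formula for approximate subgradients [16]. Part (b) recomputes the curvature error: it involves the norm of $s$, and not the norms of the gradients that were averaged to form $s$.

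### 5.1 Constant Learning Rate

For a run of Algorithm 1, let $R=4\eta N$ and

$$\Delta_0=F(w_0)-\min_{\|w-w_0\|\le2\eta T}F(w),\qquad\mathcal E=\frac{\Delta_0}{\eta T}+\frac aN+\ell\eta N .$$

For $\tau=2^j$ and $0\le t\le T-\tau$, define the window averages

$$s_{t,j}=\frac1\tau\sum_{i=t}^{t+\tau-1}\nabla F(y_i),\qquad\bar y_{t,j}=\frac1\tau\sum_{i=t}^{t+\tau-1}y_i .$$

**Lemma 3.** Let $F$ be $(L,\lambda;\ell)$-smooth, let Assumption 1 hold, and let $32\lambda\eta N\le1$. For $0\le j\le J$ and $\tau=2^j$,

$$P_j:=\sum_{t=0}^{T-\tau}\mathbb E\|s_{t,j}\|\le O\big(T\mathcal E\,\theta_j^{-3/5}\big),$$

$$X_j:=\sum_{t=0}^{T-2\tau}\mathbb E\langle s_{t+\tau,j}-s_{t,j},\ \bar y_{t+\tau,j}-\bar y_{t,j}\rangle\le O\big(RT\mathcal E\,\theta_j^{4/5}\big).$$

Appendix C proves Lemma 3. Combining it with Lemma 2 over all scales gives the first convergence result.

**Theorem 1.** Under the conditions of Lemma 3, the output of Algorithm 1 satisfies

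$$\mathbb ES_R(\hat w)\le O\Big(\frac{\Delta_0}{\eta T}+\frac{L\eta}N+\ell\eta N+\frac{\sigma}{(NB)^{1-1/p}}\Big).\tag{5}$$

The proof is in Appendix D.

### 5.2 Decayed Learning Rate

A point with small $S_R$ may still lie on the wall of a valley. A few short runs with smaller learning rates turn it into a point with a small gradient.

Fix integers $k\ge0$ and $D\ge1$. *SNMM with $k$ decays* first runs Algorithm 1 for $T$ iterations with learning rate $\eta$. For $i=1,\dots,k$, it then restarts Algorithm 1 from the previous output and runs $2ND$ iterations with learning rate $\eta D^{-i}$. The values of $N$ and $B$ stay fixed.

**Theorem 2.** Let $F$ be $(L,\lambda;\ell)$-smooth, let Assumption 1 hold, and let $32\lambda\eta N\le1$. There is an absolute constant $c$ such that the output of SNMM with $k$ decays satisfies

$$\mathbb E\|\nabla F(\hat w)\|\le c^{k+1}\Big(\frac{\Delta}{\eta T}+\frac{L\eta}N+\ell\eta N+\frac{\sigma}{(NB)^{1-1/p}}\Big)+\frac{8L\eta N}{D^k}.\tag{6}$$

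The learning rate condition is that of (3) up to a constant. For $p=2$, the noise term is divided by $\sqrt N$. For fixed $k\ge1$ and large enough $D$, the term $L\eta N$ is replaced by $L\eta/N+\ell\eta N$.

To state the complexity, assume $\ell+\lambda>0$ and put

$$h=\ell+\lambda\epsilon,\qquad\Lambda=L+\lambda\epsilon,\qquad\kappa=\frac\Lambda h,\qquad K=\frac{\Delta h}{\epsilon^2}.$$

**Corollary 1.** Let $F$ be $(L,\lambda;\ell)$-smooth, let Assumption 1 hold, and fix $k\ge1$. For every $\epsilon>0$ and $B\ge1$, suitably tuned SNMM with $k$ decays finds an $\epsilon$-stationary point in

$$O\bigg(\big(K+\kappa^{1/k}\big)\Big(\sqrt\kappa+\frac1B\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big)\bigg)\tag{7}$$

iterations. The constant depends only on $k$ and $p$. In particular, for $p=2$ and $K\ge\kappa^{1/k}$, the number of iterations is

$$O\bigg(\frac{\Delta\sqrt{(L+\lambda\epsilon)(\ell+\lambda\epsilon)}}{\epsilon^2}+\frac{\Delta(\ell+\lambda\epsilon)\sigma^2}{B\epsilon^4}\bigg).$$

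Appendix E proves Theorem 2 and Corollary 1 and gives the parameters. With $k=2$, the condition $K\ge\kappa^{1/k}$ holds for all small $\epsilon$, because $K$ grows at least like $1/\epsilon$ and $\kappa$ at most like $1/\epsilon$.

**Table 1.** Orders of the bounds for $p=2$ and small $\epsilon$, at the largest batch size that preserves the computation complexity.

| | iterations | computation complexity $\mathcal C$ | batch size |
|---|---|---|---|
| SNGM [1]; normalized SGD [7] | $\Delta\Lambda\,\epsilon^{-2}$ | $\Delta\Lambda\sigma^2\epsilon^{-4}$ | $\sigma\sqrt{\mathcal C/(\Delta\Lambda)}$ |
| SNMM | $\Delta\sqrt{\Lambda h}\,\epsilon^{-2}$ | $\Delta h\sigma^2\epsilon^{-4}$ | $\sigma\sqrt{\mathcal C/(\Delta\Lambda)}$ |
| SNMM, $\ell=0$ | $\Delta\sqrt{\Lambda\lambda}\,\epsilon^{-3/2}$ | $\Delta\lambda\sigma^2\epsilon^{-3}$ | $\sigma\sqrt{\mathcal C/(\Delta\Lambda)}$ |

**Remark 1.** The batch size in Table 1 is the same function of $\mathcal C$ in every row. Thus, for a given budget, SNMM uses the same order of batch size and number of iterations as SNGM, and has a better accuracy guarantee whenever $h\ll\Lambda$.

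**Remark 2.** Intermediate exponents also occur. Suppose $\|H_F\|\le L$ and $H_F\succeq-\mu\|\nabla F\|^\rho I$ with $0<\rho\le1$. For small $\epsilon$ we may take $\ell=\mu\epsilon^\rho$ and $\lambda=\mu\epsilon^{\rho-1}$. For $p=2$, Corollary 1 then gives $\mathcal C=O(\epsilon^{-(4-\rho)})$ with batch size $\Theta(\sqrt{\mathcal C})$.

## 6 The Convergence Rate Is Optimal

An algorithm started at $w_0=0$ is *zero-respecting* [6, 17] if its query points and its output are supported on coordinates where some gradient returned in an earlier iteration was nonzero. Its $B$ queries in one iteration may be at different points, and each uses an independent sample. Both SNGM and SNMM are zero-respecting.

**Theorem 3.** Suppose $\lambda\epsilon\le L$ and $K$ exceeds an absolute constant. For every $B$ there are an $(L,\lambda;\ell)$-smooth $F$ with $F(0)-\inf F\le\Delta$ and a gradient oracle satisfying Assumption 1 on which every zero-respecting algorithm needs

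$$\Omega\bigg(K\Big(\sqrt\kappa+\frac1B\Big(\frac\sigma\epsilon\Big)^{\frac p{p-1}}\Big)\bigg)$$

iterations to find an $\epsilon$-stationary point. The constant depends only on $p$.

This matches (7) whenever $K\ge\kappa^{1/k}$. The proof, in Appendix F, adapts the chain functions of [17, 18] and the noisy oracle of [6]. The additional requirement here is that the Hessian be positive semidefinite wherever the gradient is small, which is what permits $\ell=0$.

## 7 Conclusion

Under relaxed smoothness, the leading term of the computation complexity is determined by negative curvature. The upper constant $L$ enters the number of iterations only through a square root. SNMM attains both bounds at the batch size scaling of SNGM. When $\ell$ is comparable to $L$, its guarantee has the same order as (2), as the lower bound of [7] requires. These results are theoretical: the constants are not optimized, the tuning uses $\ell$, and we have not evaluated the method experimentally.

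## Appendix A: Proof of Lemma 1

Fix $w$ and $\rho>0$ with $\lambda\rho\le1/2$. Let $\omega=\ell+\lambda\|\nabla F(w)\|$, take $A_0>2\omega$, and define

$$\Phi_A(x)=F(x)-\langle\nabla F(w),x-w\rangle+\tfrac A2\|x-w\|^2\qquad(A\ge A_0).$$

Suppose $\|x-w\|\le\rho$ and $\nabla\Phi_A(x)=0$. Then $\|\nabla F(x)\|\le\|\nabla F(w)\|+A\rho$, so

$$\ell+\lambda\|\nabla F(x)\|\le\omega+A/2<A .$$

Since $\nabla F$ is continuous, $\Phi_A$ is strongly convex in a neighborhood of $x$.

We claim that the set

$$Z=\{(x,A):\ 0<\|x-w\|\le\rho,\ A\ge A_0,\ \nabla\Phi_A(x)=0\}$$

is empty. The preceding observation at $(w,A_0)$ gives a ball around $w$ on which every $\Phi_A$ is strongly convex and has $w$ as its only critical point. Also, $H_F$ is bounded on compact sets, so $A=\|\nabla F(x)-\nabla F(w)\|/\|x-w\|$ is bounded on $Z$. Hence $Z$ is compact.

If $Z$ is nonempty, choose $(x,A)\in Z$ with $\|x-w\|$ minimal. Let $U$ be a closed ball centered at $x$, not containing $w$, on which $\Phi_A$ is strongly convex. For $A'>A$ close enough to $A$, the minimizer $x'$ of $\Phi_{A'}$ on $U$ is interior and therefore critical. It differs from $x$, because $\nabla\Phi_{A'}(x)=(A'-A)(x-w)\ne0$. The inequalities $\Phi_A(x')>\Phi_A(x)$ and $\Phi_{A'}(x')\le\Phi_{A'}(x)$ imply $\|x'-w\|<\|x-w\|$. Thus $(x',A')\in Z$, contradicting minimality.

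A minimizer $x$ of $\Phi_{A_0}$ on $\{\|x-w\|\le\rho\}$ satisfies $\nabla\Phi_{A_0+\nu}(x)=0$ for a multiplier $\nu\ge0$. Since $Z$ is empty, $x=w$. Letting $A_0\downarrow2\omega$ proves the lower bound. The same argument for $-F$, with $L$ in place of $\ell$, proves the upper bound. ∎

## Appendix B: Proof of Lemma 2

**(a)** Apply the upper bound of Lemma 1 to a step of length $r$ along $-\nabla F(w)$. This gives $S_r(w)\ge(1-\lambda r)\|\nabla F(w)\|-Lr$.

**(b)** Let $G(x)=F(x)-\langle s,x\rangle$ and $S=S_r(w,s)$. Let $x_*$ minimize $G$ on $\{\|x-w\|\le r\}$, so that $G(w)-G(x_*)=rS$. There is $q\ge0$ with $\nabla G(x_*)=-q(x_*-w)/r$, and $q=0$ unless $\|x_*-w\|=r$. Put

$$\omega=\ell+\lambda(\|s\|+q)\ \ge\ \ell+\lambda\|\nabla F(x_*)\| .$$

Lemma 1 with base point $x_*$ gives $G(w)\ge G(x_*)+qr-\omega r^2$. Hence $q\le S+\omega r$. Substituting into the definition of $\omega$ and using $\lambda r\le1/4$, we get

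$$\omega\le\tfrac43(\ell+\lambda\|s\|+\lambda S).$$

For $\|x-w\|\le r'$, Lemma 1 with the same base point gives

$$G(x)\ge G(x_*)-q(r'-r)-\omega(r+r')^2 .$$

Therefore

$$G(w)-G(x)\le rS+(S+\omega r)(r'-r)+\omega(r+r')^2\le r'S+4\omega r'^2 .$$

Divide by $r'$ and insert the bound on $\omega$.

**(c)** Write $S=S_r(w,s)$ and $S'=S_r(w',s')$. A point $x$ with $\|x-w\|\le r-e$ is within distance $r$ of both $w$ and $w'$. Averaging the inequalities that define $S$ and $S'$ gives

$$F(w)+\langle\bar s,x-w\rangle-F(x)\le\tfrac r2(S+S')+\tfrac12\big[F(w)-F(w')-\langle s',w-w'\rangle\big].$$

Maximize over $x$, and add the same inequality with $(w,s)$ and $(w',s')$ exchanged. ∎

## Appendix C: Proof of Lemma 3

Let $\psi(x)=\|x\|^2/2$ for $\|x\|\le1$ and $\psi(x)=\|x\|-1/2$ otherwise. This function is convex, $\psi(0)=0$ and $\nabla\psi=\Pi$. We use four properties.

- **(P1)** $b\|x\|\le\psi(x)+b^2/2$ for $b\in[0,1]$, with equality at $b=\|\Pi(x)\|$.
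- **(P2)** $\|\Pi(x)\|^2\le2\psi(x)$, $\ \min\{2,\|x\|\}^2\le3\psi(x)$, and $\psi(x)\le\|x\|^p$.
- **(P3)** $\psi(x_1+\dots+x_m)\le m\sum_i\psi(x_i)$.
- **(P4)** $\psi(x+y)\le\psi(x)+\langle\Pi(x),y\rangle+2\psi(y)$.

The first two follow from the definition. Property (P3) follows from convexity and $\psi(mx)\le m^2\psi(x)$. For (P4), integrate along the segment, using $\|\Pi(x+by)-\Pi(x)\|\le2\min\{b\|y\|,1\}$ for $b\in[0,1]$.

Put $\hat g_t=g_t/a$, $G_t=\nabla F(y_t)/a$ and $\xi_t=\hat g_t-G_t$. A sum of $\tau$ consecutive $\xi_i$ consists of $\tau B$ martingale differences, each with $p$-th moment at most $(\sigma/(aB))^p$. Applying (P4) successively, and then (P2) and the definition of $a$, we obtain

$$\mathbb E\,\psi\Big(\sum_{i=t}^{t+\tau-1}\xi_i\Big)\le2\tau B\Big(\frac\sigma{aB}\Big)^p\le\frac{2\tau}N.\tag{8}$$

**Step 1: the buffers.** Let $z=\Pi(\hat g_t)$. By (P1),

$$\langle G_t,z\rangle=\langle\hat g_t,z\rangle-\langle\xi_t,z\rangle\ge\psi(\hat g_t)-\psi(\xi_t).$$

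Apply both sides of Lemma 1 with base point $y_t$. Since $L\eta/a\le1/16$ and $\lambda\eta\le1/(32N)$,

$$\frac{F(w_{t+1})-F(y_t)}{\eta a}\le-\frac78\psi(\hat g_t)+\psi(\xi_t)+\frac{\|G_t\|}{32N},$$

$$\frac{F(y_t)-F(w_t)}{\eta a}\le-\langle G_t,v_t\rangle+\frac{\ell\eta}a+\frac{\|G_t\|}{32N}.$$

By (P4), convexity and $\sum_j\gamma_j\le1/4$,

$$\sum_j\gamma_j\psi(u_{t+1,j})\le\sum_j\gamma_j\beta_j\psi(u_{t,j})+\langle v_t,\hat g_t\rangle+\frac12\psi(\hat g_t).$$

Also, (P1) gives $\|G_t\|/N\le\psi(\hat g_t)+\psi(\xi_t)+N^{-2}$. Define

$$\Phi_t=\frac{F(w_t)}{\eta a}+\sum_j\gamma_j\psi(u_{t,j}).$$

When the three displayed bounds are added, the coefficient of $\psi(\hat g_t)$ is $-\frac78+\frac12+\frac1{16}<0$. Hence

$$\Phi_{t+1}\le\Phi_t-\sum_j\gamma_j2^{-j}\psi(u_{t,j})+\langle v_t,\xi_t\rangle+2\psi(\xi_t)+\frac{\ell\eta}a+\frac1N .$$

The vector $v_t$ is fixed before batch $t$ is drawn, so $\mathbb E\langle v_t,\xi_t\rangle=0$. By (4), $F(w_0)-F(w_T)\le\Delta_0$. Sum over $t$, keep the buffer terms of $\Phi_T$, and use (8):

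$$\sum_j\gamma_j2^{-j}\sum_{t=0}^T\mathbb E\psi(u_{t,j})\le\frac{\Delta_0}{\eta a}+T\Big(\frac5N+\frac{\ell\eta}a\Big)\le\frac{5T\mathcal E}a .$$

Set $Q=TN\mathcal E/a$, and note that $Q\ge T$. We have shown

$$\sum_{t=0}^T\mathbb E\psi(u_{t,j})\le160\,Q\,\theta_j^{4/5}\qquad(0\le j\le J).\tag{9}$$

**Step 2: window sums.** Fix $j$, and write $\tau=2^j$, $\theta=\theta_j$ and $W_t=\sum_{i=t}^{t+\tau-1}\hat g_i$. Below, sums over $t$ run from $0$ to $T-\tau$. Every buffer $j'$ satisfies

$$u_{t+\tau,j'}-u_{t,j'}=W_t-2^{-j'}\sum_{i=t}^{t+\tau-1}u_{i,j'}.\tag{10}$$

For $j'\ge j$, the coefficients in the last term sum to at most one. Convexity and (9) give

$$\sum_t\mathbb E\psi\Big(2^{-j'}\sum_{i=t}^{t+\tau-1}u_{i,j'}\Big)\le160\,Q\,2^{j-j'}\theta_{j'}^{4/5}\le160\,Q\,\theta^{4/5}.$$

Taking $j'=j$ in (10) and using (P3) yields $\sum_t\mathbb E\psi(W_t)=O(Q\theta^{4/5})$. It follows that, for every $j'$,

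$$\sum_t\mathbb E\psi(u_{t+\tau,j'}-u_{t,j'})=O(Q\theta^{4/5}).\tag{11}$$

For $j'\ge j$ this comes from (10), and for $j'<j$ directly from (9) and (P3).

Since $\tau s_{t,j}/a=W_t-\sum_{i=t}^{t+\tau-1}\xi_i$, inequality (8) also gives

$$\sum_t\mathbb E\psi(\tau s_{t,j}/a)=O(Q\theta^{4/5}).\tag{12}$$

Apply (P1) with $b=\theta^{2/5}$. Then $\tau P_j/a=O(Q\theta^{2/5})$, which is the claimed bound on $P_j$.

**Step 3: the cross term.** Let $d_t=\bar y_{t+\tau,j}-\bar y_{t,j}$ for $0\le t\le T-2\tau$, and $d_t=0$ otherwise. Put $z_t=(d_{t-\tau}-d_t)/(4\eta\tau)$. By (4), $\|z_t\|\le1$. Summation by parts and (P1) give

$$X_j=4\eta a\sum_t\mathbb E\Big\langle\frac{\tau s_{t,j}}a,z_t\Big\rangle\le4\eta a\sum_t\mathbb E\Big[\psi\Big(\frac{\tau s_{t,j}}a\Big)+\frac12\|z_t\|^2\Big].\tag{13}$$

Define $\delta_i=\Pi(u_{i,0})+\sum_{j'}\gamma_{j'}\Pi(\beta_{j'}u_{i,j'})$ for $0\le i\le T$. Since $u_{i,0}=\hat g_{i-1}$, we have $y_i-y_{i-1}=-\eta\delta_i$ for $1\le i<T$.

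The weights in $\delta_i$ sum to at most $5/4$. Moreover, $\|\Pi(\beta x)-\Pi(\beta x')\|^2\le3\psi(x-x')$ for $\beta\in[0,1]$, by (P2). Hence Cauchy–Schwarz and (11) imply

$$\sum_t\mathbb E\|\delta_{t+\tau}-\delta_t\|^2=O(Q\theta^{4/5}).$$

For $\tau\le t\le T-2\tau$,

$$z_t=\frac1{4\tau^2}\sum_{i=0}^{\tau-1}\sum_{i'=1}^{\tau}\big(\delta_{t+i+i'}-\delta_{t+i+i'-\tau}\big).$$

By Jensen's inequality, these indices contribute $O(Q\theta^{4/5})$ to $\sum_t\mathbb E\|z_t\|^2$. At most $2\tau$ indices remain, and they contribute at most $2\tau=2N\theta\le Q\theta^{4/5}$. Together with (12) and (13), this gives

$$X_j\le O(\eta aQ\theta^{4/5})=O(RT\mathcal E\theta^{4/5}).\qquad∎$$

## Appendix D: Proof of Theorem 1

Set $r_j=R\theta_j^{7/10}$ and $e_j=2\eta\,2^j=R\theta_j/2$. Then $e_j/r_j=\theta_j^{3/10}/2\le1/2$ and $\lambda r_j\le\theta_j^{7/10}/8$. Define

$$A_j=\sum_{t=0}^{T-2^j}2^{-j}\sum_{i=t}^{t+2^j-1}\mathbb ES_{r_j}(y_i,s_{t,j}).$$

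Since $\ell R\le4\mathcal E$, Lemma 3 gives

$$r_j(\ell T+\lambda P_j)\le O(T\mathcal E\theta_j^{1/10}),\qquad X_j/r_j\le O(T\mathcal E\theta_j^{1/10}).\tag{14}$$

At the first scale, $s_{t,0}=\nabla F(y_t)$. Lemma 1 therefore gives $A_0\le r_0(\ell T+\lambda P_0)=O(T\mathcal E)$.

Let $j<J$ and $\tau=2^j$. For $0\le t\le T-2\tau$ and $t\le i<t+\tau$, apply Lemma 2(c) to the pairs $(y_i,s_{t,j})$ and $(y_{i+\tau},s_{t+\tau,j})$. The two points are within distance $e_j$ by (4), and the mean of the two slopes is $s_{t,j+1}$. Sum over $i$ and $t$, divide by $2\tau(r_j-e_j)$, and use the nonnegativity of $S$:

$$\tilde A_{j+1}:=\sum_{t=0}^{T-2\tau}\frac1{2\tau}\sum_{i=t}^{t+2\tau-1}\mathbb ES_{r_j-e_j}(y_i,s_{t,j+1})\le\frac{r_jA_j+X_j/4}{r_j-e_j}.$$

Lemma 2(b) enlarges the radius from $r_j-e_j$ to $r_{j+1}$:

$$A_{j+1}\le(1+6\lambda r_{j+1})\tilde A_{j+1}+6r_{j+1}(\ell T+\lambda P_{j+1}).$$

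Combining these inequalities with (14), we get

$$A_{j+1}\le\big(1+\theta_{j+1}^{7/10}\big)\big(1+\theta_j^{3/10}\big)A_j+O\big(T\mathcal E\theta_j^{1/10}\big).$$

The sequence $\theta_j$ is geometric and ends at $1$. Hence the product of the multiplicative factors and the sum $\sum_j\theta_j^{1/10}$ are bounded independently of $J$, and $A_J=O(T\mathcal E)$.

Finally, $r_J=R$ and $T-N+1\ge T/2$, so the output rule gives

$$\mathbb ES_R(\hat w)\le\frac{A_J+P_J}{T-N+1}=O(\mathcal E).$$

Substituting the value of $a$ proves (5). ∎

## Appendix E: Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $\mathcal E_*$ be the expression in parentheses in (6), and let $c_0\ge1$ be the constant in (5). Write $\hat w_i$ for the output of run $i$, and put $\eta_i=\eta D^{-i}$ and $R_i=4\eta_iN$. Theorem 1 gives $\mathbb ES_{R_0}(\hat w_0)\le c_0\mathcal E_*$.

In run $i\ge1$, the ball defining $\Delta_0$ has radius $2\eta_i\cdot2ND=R_{i-1}$. The first term of (5) for that run is therefore $2S_{R_{i-1}}(\hat w_{i-1})$, and the other terms sum to at most $\mathcal E_*$. Conditioning on $\hat w_{i-1}$, we get

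$$\mathbb ES_{R_i}(\hat w_i)\le c_0\big(2\,\mathbb ES_{R_{i-1}}(\hat w_{i-1})+\mathcal E_*\big).$$

By induction, $\mathbb ES_{R_k}(\hat w_k)\le(3c_0)^{k+1}\mathcal E_*$. Lemma 2(a) with $r=R_k$ now proves (6), with $c=6c_0$. ∎

**Corollary 1.** Let $N$ be the smallest power of two with $N\ge\sqrt\kappa+(\sigma/\epsilon)^{p/(p-1)}/B$, and take

$$\eta=\frac\epsilon{32hN},\qquad T=2N\lceil K\rceil,\qquad D=\lceil\kappa^{1/k}\rceil .$$

Then $32\lambda\eta N=\lambda\epsilon/h\le1$, and

$$\frac\Delta{\eta T}\le16\epsilon,\quad\frac{L\eta}N\le\frac\epsilon{32},\quad\ell\eta N\le\frac\epsilon{32},\quad\frac\sigma{(NB)^{1-1/p}}\le\epsilon,\quad\frac{8L\eta N}{D^k}\le\frac\epsilon4 .$$

Thus $2N(\lceil K\rceil+kD)$ iterations give $\mathbb E\|\nabla F(\hat w)\|\le18c^{k+1}\epsilon$. Apply this with $\epsilon/(18c^{k+1})$ in place of $\epsilon$. That changes $K$, $\kappa$ and $N$ by factors depending only on $k$ and $p$, which proves (7). ∎

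## Appendix F: Proof of Theorem 3

**The function.** Fix a $C^1$ function $\phi:\mathbb R\to[0,1]$ with $A=\sup|\phi'|<\infty$ such that:

- $\phi(0)=0$, and $\phi=0$ on $[1,\infty)$;
- $\phi\ge1/4$ on $(-\infty,-1/4]\cup[1/4,1/2]$;
- $\phi$ is nonincreasing on $[1/2,\infty)$.

Let $V(t)=\int_t^\infty\phi$. Let $q$ be an odd $C^1$ function with $0\le q'\le1$ and $q(t)=t$ on $[-1,1]$, and put $\Gamma(t)=\int_0^tq$.

For integers $M\ge2$ and $m\ge1$, let $d=1+(M-1)m$. For $x\in\mathbb R^d$, call $\zeta_l=x_{1+(l-1)m}$, $1\le l\le M$, its *nodes*. Define

$$f(x)=\Gamma(x_1-1)+m\sum_{i=2}^d\Gamma(x_i-x_{i-1})+\sum_{l=1}^MV(\zeta_l).$$

We use two versions. In version (I), $q(t)=t$ everywhere. In version (II), $m=1$ and $|q|\le2$. In both, $f\ge0$ and $f(0)\le2M$. If $x$ is supported on the first $i$ coordinates, then $\nabla f(x)$ is supported on the first $i+1$.

**The gradient.** We claim that

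$$\min_l\zeta_l<\tfrac12\quad\Longrightarrow\quad\|\nabla f(x)\|>\frac1{40\sqrt{2m}}.\tag{15}$$

Put $\zeta_0=1$, $\zeta_{M+1}=\zeta_M$ and $b_l=q(\zeta_l-\zeta_{l-1})$. Let $z^l\in\mathbb R^d$ equal $1$ at node $l$, vanish at the other nodes, and be linear between nodes. Then $\|z^l\|\le\sqrt{2m}$, and in both versions

$$\langle\nabla f(x),z^l\rangle=b_l-b_{l+1}-\phi(\zeta_l).$$

If (15) fails, it follows that

$$b_{l+1}\le b_l-\phi(\zeta_l)+\tfrac1{40}\qquad(1\le l\le M).$$

Let $l$ be the first index with $\zeta_l<1/2$. Then $b_l<0$, and either $\phi(\zeta_l)\ge1/4$ or $b_l\le-1/4$. Hence $b_{l+1}\le-9/40$.

Suppose $b_{l+1},\dots,b_i\le-1/8$ with $i\le M$. The nodes $\zeta_l,\dots,\zeta_i$ then decrease by at least $1/8$ at each step, so at most four of them lie in $(-1/4,1/4)$. Only at those nodes can $b$ increase, and each increase is at most $1/40$. Thus $b_{i+1}\le-9/40+4/40=-1/8$. By induction $b_{M+1}\le-1/8$, whereas $b_{M+1}=0$. This proves (15).

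**The Hessian.** If all nodes are at least $1/2$, then $H_f(x)\succeq0$. We also claim that, for an absolute constant $c_1$ and all $x$,

$$-\frac{c_1}mI\preceq H_f(x)\preceq c_1mI.\tag{16}$$

The upper bound, and the lower bound in version (II), follow directly from $0\le q'\le1$ and $|V''|\le A$.

For the lower bound in version (I), restrict a test vector to the $m+1$ coordinates from one node to the next. Call the restriction $z$, and let $z'$ be its vector of successive differences. The square of each endpoint is at most

$$\min_iz_i^2+\sum_i|z_i^2-z_{i-1}^2|\le\frac{\|z\|^2}m+2\|z\|\|z'\| .$$

Charging the curvature of both end nodes to this segment, its contribution to the quadratic form is at least

$$m\|z'\|^2-4A\|z\|\|z'\|-\frac{2A}m\|z\|^2\ge-\frac{4A^2+2A}m\|z\|^2 .$$

Each coordinate belongs to at most two segments, so summing proves (16).

**Scaling.** Let $F(w)=\alpha f(w/\varrho)$, where

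$$\frac\alpha\varrho=80\sqrt{2m}\,\epsilon,\qquad\frac\alpha{\varrho^2}=\frac{hm}{2c_1}.$$

Then $\alpha=c_2\epsilon^2/h$ for an absolute constant $c_2$. Choose $M=\lfloor K/(2c_2)\rfloor$, which is at least $2$ when $K\ge4c_2$. This gives $F(0)-\inf F\le\Delta$.

Take any $m\le\sqrt{2L/h}$. The value $m=1$ is allowed, since $h\le2L$. By (16), $-\frac h2I\preceq H_F\preceq LI$. Wherever $H_F$ is not positive semidefinite, (15) gives $\|\nabla F\|>2\epsilon$, and hence $\ell+\lambda\|\nabla F\|\ge h$. Thus $F$ is $(L,\lambda;\ell)$-smooth. Also, $\|\nabla F(w)\|>2\epsilon$ whenever the last coordinate of $w$ is zero.

**The first term.** Use version (I) with exact gradients and $m=\lfloor\sqrt{2L/h}\rfloor\ge\sqrt\kappa/2$. Each iteration reveals at most one new coordinate, whatever the batch size. Hence $d=\Omega(K\sqrt\kappa)$ iterations are necessary.

**The second term.** Use version (II), so that $d=M$. Let $i$ be the last nonzero coordinate of a query point, with $i=0$ at the origin. If $i<d$, coordinate $i+1$ of $\nabla F$ has magnitude at most $c_3\epsilon$, where $c_3=160\sqrt2$. The oracle multiplies this coordinate by $\chi/\pi$, where $\chi$ is an independent Bernoulli variable with mean

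$$\pi=\min\{1,(2c_3\epsilon/\sigma)^{p/(p-1)}\}.$$

It returns all other coordinates exactly. This oracle is unbiased. It is exact if $\pi=1$, and otherwise its $p$-th central moment is at most $2(c_3\epsilon)^p\pi^{1-p}\le\sigma^p$.

Revealing the last coordinate requires at least $M$ queries with $\chi=1$. If $TB\pi\le M/2$, Markov's inequality shows that this happens within $T$ iterations with probability at most $1/2$. In that case $\mathbb E\|\nabla F(\hat w)\|>\epsilon$. Hence $\Omega(K(\sigma/\epsilon)^{p/(p-1)}/B)$ iterations are necessary.

Choosing the version with the larger bound proves the theorem. ∎
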